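\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\renewcommand{\thesection}{\Roman{section}}

\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\bE{{\bf E}}
\def\cA{{\mathcal A}}
\def\cG{{\mathcal G}}
\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}
\def\fq{{\mathfrak q}}
\def\fs{{\mathfrak s}}
\def\ft{{\mathfrak t}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}

\title{\Large\bf Polynomial Quantum Stochastic Systems with\\
Closed Moment Dynamics: Quasilinear Embedding\\
and Classification in the One-Mode Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study open bosonic systems whose Hamiltonian and coupling operators are polynomials of arbitrary degree in positions and momenta. Such a system is said to have finite closure if two conditions hold. Every moment belongs to a finite closed set of linear moment equations, which may involve moments of higher order. The solutions of these equations, started from coherent states, remain positive, as the moments of quantum states must. For any number of modes, we obtain an algebraic criterion for finite closure. We also show that finite closure makes the system quasilinear in a finite set of polynomial observables, provided the quantum Ito matrix is nonsingular or the order needed for closure grows at most linearly. For one mode, we find all systems with finite closure, without either proviso. Up to a polynomial canonical transformation, they are the quasilinear systems of Vladimirov and Petersen, with quadratic coupling and a cubic Hamiltonian, and an explicit family of triangular systems of unbounded degree. This is an open-system counterpart of Dixmier's theorem on locally finite derivations of the first Weyl algebra. It implies that no polynomial coupling gives finite closure to a one-mode Kerr or quartic oscillator.
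\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The moments of a nonlinear open quantum system, governed by a quantum stochastic differential equation (QSDE) \cite{P}, usually satisfy an infinite chain of ODEs. Open quantum harmonic oscillators are the standard exception. Vladimirov and Petersen \cite{VP} found a wider class, the \emph{quasilinear} systems, in which the coupling operators are quadratic and a cubic Hamiltonian cancels the nonlinear drift that they produce. The moments of these systems up to any given order satisfy a closed set of linear ODEs. \v{Z}unkovi\v{c} \cite{Z} gave conditions for a Lindblad generator to have this property and used specially tuned dissipation to close the moment equations of optomechanical, Fermi--Hubbard and Rabi models. Self-adjoint quadratic coupling is treated in detail in \cite{BZ}. In these works, as in the classical theory of polynomial processes \cite{CKT}, closedness means that the generator does not raise the degree of a polynomial.

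Exact solvability needs less than this. A moment can be computed from a matrix exponential whenever its chain of ODEs terminates, even if the chain first passes through moments of much higher order. Unlike preservation of the degree, termination does not depend on the choice of canonical variables. A sufficient condition for termination in classical polynomial SDEs is given in \cite{FAZX}, where criteria beyond that condition are left as an open problem. A related closure for conditional quantum moments appears in \cite{E}. We ask how far beyond the quasilinear systems this notion leads: \emph{which polynomial open quantum systems have terminating moment equations?}

We answer this question for one mode and give a structural description for any number of modes. We assume that the moment equations preserve positivity, which is automatic when they describe actual quantum states. Termination and positivity together will be called finite closure. Theorem~\ref{th:crit} shows that finite closure is equivalent to the existence of common finite-dimensional invariant subspaces for the generator and the commutators with the coupling operators. Theorem~\ref{th:embed} then embeds the system in a quasilinear QSDE for finitely many polynomial observables, if the Ito matrix is nonsingular or the order needed for closure grows at most linearly. The main result, Theorem~\ref{th:main}, needs neither of these two assumptions. It reduces every one-mode system with finite closure to one of two explicit normal forms: the class of \cite{VP} and a triangular class. The Hamiltonian is given by the same formula in both. The last two sections derive obstructions to closure and compute the spectrum of the triangular systems.

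For an isolated mode, the corresponding classification goes back to Dixmier \cite{D}, who described the locally finite derivations of the complex Weyl algebra. Its classical analogue is the description of polynomial flows in the plane \cite{BM}. Finite-dimensional Lie algebras of one-mode Hamiltonians are studied in \cite{HGBZB}. These results concern derivations, and the generator of an open system is not a derivation. Our reduction uses leading terms with respect to weighted degrees, following \cite{D,Ess,R}. To make this method applicable, we first use Lindblad's dissipation function \cite{L} to pass from the generator to the individual coupling operators. As in \cite{VP}, the analysis is carried out on polynomials and their moment equations, and we do not construct the unitary system-field evolution.

\section{POLYNOMIAL OPEN QUANTUM SYSTEMS}\label{sec:sys}

Let $X:=(X_j)_{1\le j\le n}$ consist of the positions and momenta of $n/2$ modes, acting on the Schwartz space, so that $[X,X^{\rT}]=i\Theta$ with a nonsingular real antisymmetric matrix $\Theta$. The complex polynomials of $X$ form the Weyl algebra $\cW$. Those of degree at most $r$ form a subspace $\cW_r$. We put $\deg 0:=-\infty$, and note that $\deg(\xi\eta)=\deg\xi+\deg\eta$.

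A \emph{system} is specified by a Hamiltonian $H=H^{\dagger}\in\cW$ and coupling operators $L_1,\ldots,L_m\in\cW$. Here and below, self-adjointness refers to the involution of $\cW$. The Heisenberg evolution of $\xi\in\cW$ is described by the QSDE
\begin{equation}\label{QSDE}
 \rd\xi=(\cG\xi)\rd t+\sum_{k=1}^m\big((\delta_k\xi)\rd\cA_k^{\dagger}+(\delta_k^{\#}\xi)\rd\cA_k\big),
\end{equation}
where $\cA_k$, $\cA_k^{\dagger}$ are the annihilation and creation processes of vacuum fields \cite{P}, and
\begin{gather}
\label{delta}
 \delta_k\xi:=[\xi,L_k],\qquad
 \delta_k^{\#}\xi:=[L_k^{\dagger},\xi]=(\delta_k(\xi^{\dagger}))^{\dagger},\\
\label{gen}
 \cG\xi:=i[H,\xi]+\frac12\sum_{k=1}^m\big(L_k^{\dagger}\delta_k\xi+(\delta_k^{\#}\xi)L_k\big).
\end{gather}
The maps $\delta_k$, $\delta_k^{\#}$ are derivations of $\cW$. The generator $\cG$ commutes with the adjoint and, by direct substitution, satisfies
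\begin{equation}\label{prod}
 \cG(\xi\eta)=(\cG\xi)\eta+\xi\cG\eta+\sum_{k=1}^m(\delta_k^{\#}\xi)\delta_k\eta.
\end{equation}
In particular, its dissipation function \cite{L} is
\begin{equation}\label{Gamma}
 \Gamma(\xi):=\cG(\xi^{\dagger}\xi)-(\cG\xi)^{\dagger}\xi-\xi^{\dagger}\cG\xi
 =\sum_{k=1}^m(\delta_k\xi)^{\dagger}\delta_k\xi.
\end{equation}

The model of \cite{VP} uses a vector $h$ of self-adjoint coupling operators and a quantum Ito matrix $\Omega\succeq0$. Its generator is (\ref{gen}) with $L:=\sqrt{\Omega}\,h$. If $\Omega$ is nonsingular, as it is for thermal fields, then the entries of $L$ and $h$ have the same complex span, and hence
\begin{equation}\label{sym}
 L_1^{\dagger},\ldots,L_m^{\dagger}\in{\rm span}\{1,L_1,\ldots,L_m\}.
\end{equation}
We will assume (\ref{sym}) only where this is stated.

The system is \emph{quasilinear} if $\cW_1$ is invariant under $\cG$ and all the $\delta_k$, $\delta_k^{\#}$. This means that the coupling operators are at most quadratic and the drift $\cG X$ is affine. In this case, (\ref{prod}) shows that $\cG$ preserves every $\cW_r$. Conversely, if $\cG$ preserves $\cW_1$ and $\cW_2$, then $\Gamma(X_j)\in\cW_2$. The leading terms of the squares in (\ref{Gamma}) cannot cancel, so $\delta_kX_j\in\cW_1$. Thus the quasilinear systems are precisely those whose generator does not raise the degree.

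\section{FINITE CLOSURE OF MOMENT DYNAMICS}\label{sec:clos}

Averaging (\ref{QSDE}) gives the moment equations
\begin{equation}\label{mom}
 \frac{\rd}{\rd t}\bE\xi=\bE\,\cG\xi,\qquad \xi\in\cW.
\end{equation}
For $x\in\mR^n$, let $\bE_x$ denote the expectation in the coherent state with mean $x$. The function $x\mapsto\bE_x\xi$ is the normally ordered symbol of $\xi$, and is therefore a polynomial of the same degree as $\xi$. We say that the system has \emph{finite closure} if the following two conditions hold.
\begin{itemize}
\item[(C1)] Every $\xi\in\cW$ belongs to a finite-dimensional $\cG$-invariant subspace. In this case, $T_t:=\exp(t\cG)$ is well defined on $\cW$.
\item[(C2)] $\bE_xT_t(\xi^{\dagger}\xi)\ge0$ for all $\xi\in\cW$, $x\in\mR^n$ and $t\ge0$.
\end{itemize}
Condition (C1) says that the chain of equations (\ref{mom}) terminates for every moment. The functional $\bE_xT_t$ is then the unique solution of (\ref{mom}) with initial value $\bE_x$. Hence (C2) holds whenever coherent states evolve into density operators whose moments are finite and obey (\ref{mom}). If (C2) fails, some of these solutions are not the moments of any quantum state. We do not know whether (C2) follows from (C1).

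Under (C1), we define the \emph{closure order} $d$ and its mean square version $e$ by
\begin{equation}\label{de}
 d(\xi):=\max_{j\ge0}\deg\cG^j\xi,\qquad e(\xi):=d(\xi^{\dagger}\xi)/2.
\end{equation}
Both are finite for $\xi\ne0$. The sets $\{\xi:d(\xi)\le r\}$ are subspaces which are invariant under $\cG$ and $T_t$.

\begin{lem}\label{lem:e}
Suppose the system has finite closure. Then, for all $\xi,\eta\in\cW$ and all $k$,
\begin{gather}
\label{CS}
 d(\xi^{\dagger}\eta)\le e(\xi)+e(\eta),\\
\label{ultra}
 \deg\xi\le e(\xi),\qquad e(\xi+\eta)\le\max(e(\xi),e(\eta)),\\
\label{mono}
 e(\cG\xi)\le e(\xi),\qquad e(\delta_k\xi)\le e(\xi).
\end{gather}
\end{lem}

\begin{proof}
Differentiation at $t=0$ shows that $d(\xi)=\max_{t\ge0}\deg T_t\xi$. Hence
\begin{equation}\label{growth}
 d(\xi)\le r\quad\Longleftrightarrow\quad
 \bE_xT_t\xi=O(|x|^r)\ \text{ as }|x|\to\infty,\ \text{ for each }t\ge0.
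\end{equation}
By (C2), the sesquilinear form $(\xi,\eta)\mapsto\bE_xT_t(\xi^{\dagger}\eta)$ is nonnegative. The Cauchy--Schwarz inequality and (\ref{growth}) give (\ref{CS}). The first inequality in (\ref{ultra}) holds because $\deg(\xi^{\dagger}\xi)=2\deg\xi$. The second follows by expanding $(\xi+\eta)^{\dagger}(\xi+\eta)$ and using (\ref{CS}). Thus
\begin{equation}\label{Fs}
 F_s:=\{\xi\in\cW:e(\xi)\le s\}
\end{equation}
is a finite-dimensional subspace for every $s$.

Write $\xi\preceq\eta$ if $\bE_xT_t(\eta-\xi)\ge0$ for all $x$ and all $t\ge0$. This relation is preserved by $T_u$ for $u\ge0$. By (\ref{growth}),
\begin{equation}\label{order}
 0\preceq\xi\preceq\eta\quad\Longrightarrow\quad d(\xi)\le d(\eta).
\end{equation}
For $0\le u\le t$, it follows from (\ref{Gamma}) and (C2) that
$$
 \frac{\rd}{\rd u}T_u\big((T_{t-u}\xi)^{\dagger}T_{t-u}\xi\big)=T_u\Gamma(T_{t-u}\xi)\succeq0.
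$$
By (C1), this calculation takes place in a single finite-dimensional space. Integration gives $0\preceq(T_t\xi)^{\dagger}T_t\xi\preceq T_t(\xi^{\dagger}\xi)$, so that $e(T_t\xi)\le e(\xi)$ by (\ref{order}). Therefore $F_s$ is invariant under $T_t$ for $t\ge0$. Being finite-dimensional, it is also invariant under $\cG$, which is the first inequality in (\ref{mono}).

This inequality and (\ref{CS}) show that each of the three terms defining $\Gamma(\xi)$ in (\ref{Gamma}) has closure order at most $2e(\xi)$. Since $0\preceq(\delta_k\xi)^{\dagger}\delta_k\xi\preceq\Gamma(\xi)$, the second inequality in (\ref{mono}) follows from (\ref{order}).
\end{proof}

\begin{thm}\label{th:crit}
A system with any number of modes has finite closure if and only if every $\xi\in\cW$ belongs to a finite-dimensional subspace which is invariant under all of $\cG,\delta_1,\ldots,\delta_m$.
\end{thm}

\begin{proof}
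For the necessity, take the subspace (\ref{Fs}) with $s\ge e(\xi)$ and apply Lemma~\ref{lem:e}. For the sufficiency, only (C2) needs to be checked. Let the entries of a vector $Z$ form a basis of a common invariant subspace containing $\xi$. Then $\cG Z=AZ$ and $\delta_kZ=B_kZ$ for some complex matrices $A$, $B_k$. By (\ref{prod}), the matrix $\Pi(t):=(\bE_xT_t(Z_a^{\dagger}Z_b))_{a,b}$ satisfies
\begin{equation}\label{Pi}
 \dot\Pi=\overline A\Pi+\Pi A^{\rT}+\sum_{k=1}^m\overline B_k\Pi B_k^{\rT}.
\end{equation}
The first two terms generate a semigroup of congruence transformations, and the last term is a sum of congruence transformations. The Dyson series for (\ref{Pi}) therefore preserves positive semi-definiteness. Since $\Pi(0)$ is positive semi-definite, so is $\Pi(t)$ for $t\ge0$. This gives (C2).
\end{proof}

The criterion of Theorem~\ref{th:crit} mentions neither coherent states nor degrees. Hence finite closure does not depend on the canonical variables chosen to generate $\cW$.

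\section{QUASILINEAR EMBEDDING}\label{sec:embed}

A \emph{quasilinear embedding} of the system is a finite-dimensional subspace $V=V^{\dagger}$ of $\cW$ which contains $\cW_1$ and is invariant under $\cG$ and all the $\delta_k$, $\delta_k^{\#}$. If $Z$ is a basis of $V$ consisting of self-adjoint polynomials, then (\ref{QSDE}) becomes
\begin{equation}\label{ZQSDE}
 \rd Z=AZ\rd t+\sum_{k=1}^m\big(B_kZ\rd\cA_k^{\dagger}+\overline B_kZ\rd\cA_k\big)
\end{equation}
with constant matrices. This is a QSDE of the form studied in \cite{VP}, except that the entries of $Z$ need not have scalar commutators.

Theorem~\ref{th:crit} does not by itself give (\ref{ZQSDE}), because the dissipation function controls $\delta_k$ but not $\delta_k^{\#}$. To obtain the missing invariance, we iterate the Cauchy--Schwarz inequality, a device familiar from the Osterwalder--Schrader reconstruction \cite{OS}.

\begin{thm}\label{th:embed}
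A system has a quasilinear embedding if and only if it has finite closure and there is a constant $c$ such that
\begin{equation}\label{lin}
 d(\xi)\le c\deg\xi\qquad\text{for all nonzero }\xi\in\cW.
\end{equation}
If (\ref{sym}) holds, and in particular if the Ito matrix is nonsingular, then finite closure alone is equivalent to the existence of a quasilinear embedding.
\end{thm}

\begin{proof}
Let $V\subset\cW_c$ be a quasilinear embedding, and let $V^r$ be the span of the products of $r$ elements of $V$. By the Leibniz rule and (\ref{prod}), the space $V^r$ is invariant under $\cG$, $\delta_k$ and $\delta_k^{\#}$. Since $\cW_r\subset V^r\subset\cW_{cr}$, Theorem~\ref{th:crit} gives finite closure, and (\ref{lin}) holds.

Conversely, assume finite closure and (\ref{lin}), so that $c\ge1$. Put
$$
 V:=\{\xi\in\cW:\ e(\xi\eta)\le c+e(\eta)\text{ for all }\eta\in\cW\}.
$$
By (\ref{ultra}), this is a subspace, and it contains $1$. Taking $\eta=1$ shows that $V\subset F_c$, so $V$ is finite-dimensional.

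To see that $X_j\in V$, fix $\eta\ne0$ and let $a_r:=e(X_j^r\eta)$. By (\ref{CS}),
$$
 2a_r=d\big((X_j^{r-1}\eta)^{\dagger}X_j^{r+1}\eta\big)\le a_{r-1}+a_{r+1},\qquad r\ge1.
$$
The sequence $a_r$ is thus convex, while $a_r\le c(r+\deg\eta)$ by (\ref{lin}). Hence $a_1-a_0\le c$, as required.

Next, let $\xi\in V$ and $\eta\in\cW$ be nonzero. Then
$$
 2e(\xi^{\dagger}\eta)=d(\eta^{\dagger}\xi\xi^{\dagger}\eta)
 \le e(\eta)+e(\xi\xi^{\dagger}\eta)\le e(\eta)+c+e(\xi^{\dagger}\eta),
$$
so that $\xi^{\dagger}\in V$. The identity $(\delta_k\xi)\eta=\delta_k(\xi\eta)-\xi\delta_k\eta$ and Lemma~\ref{lem:e} show that $\delta_kV\subset V$. Since $V=V^{\dagger}$, it follows from (\ref{delta}) that $\delta_k^{\#}V\subset V$. Finally, the value of $e$ at each term on the right-hand side of
$$
 (\cG\xi)\eta=\cG(\xi\eta)-\xi\cG\eta-\sum_{k=1}^m(\delta_k^{\#}\xi)\delta_k\eta
$$
is now at most $c+e(\eta)$. Hence $\cG V\subset V$, and $V$ is a quasilinear embedding.

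For the last assertion, assume finite closure and (\ref{sym}). By Theorem~\ref{th:crit}, there is a finite-dimensional subspace $U\supset\cW_1$ which is invariant under $\cG$ and the $\delta_k$. By (\ref{sym}), each $\delta_k^{\#}$ is a linear combination of $\delta_1,\ldots,\delta_m$, and so it also preserves $U$. Therefore $U+U^{\dagger}$ is a quasilinear embedding.
\end{proof}

For one mode, Theorem~\ref{th:main} will show that finite closure always implies (\ref{lin}). For several modes, we leave this implication open when (\ref{sym}) fails.

\section{LEADING PART OF THE GENERATOR}\label{sec:lead}

Assign positive weights $w_1,\ldots,w_n$ to $X_1,\ldots,X_n$. Let $\deg_w\xi$ be the largest weight of an ordered monomial occurring in $\xi$. The terms of this weight, read as a polynomial of commuting variables, make up the \emph{leading form} of $\xi$. Reordering a monomial produces only terms of smaller weight. Hence the associated graded algebra of $\cW$ is $\mC[x_1,\ldots,x_n]$, with the adjoint acting as complex conjugation. Put
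\begin{equation}\label{mu}
 \mu:=\max_{j,k}\big\{\deg_w\cG X_j-w_j,\ \ 2(\deg_w\delta_kX_j-w_j)\big\}.
\end{equation}
Induction on the length of a monomial, using the Leibniz rule and (\ref{prod}), gives
\begin{equation}\label{raise}
 \deg_w\cG\xi\le\deg_w\xi+\mu,\qquad
 \deg_w\delta_k\xi,\ \deg_w\delta_k^{\#}\xi\le\deg_w\xi+\mu/2
\end{equation}
for all $\xi\in\cW$. Since $\mu$ is the least number with this property, it depends on the variables and their weights only through the function $\deg_w$.

Suppose $\mu$ is finite. By (\ref{raise}), the maps $\cG$, $\delta_k$, $\delta_k^{\#}$ induce homogeneous operators $G$, $D_k$, $\overline D_k$ of degrees $\mu$, $\mu/2$, $\mu/2$ on the graded algebra. For example, if $f$ is the leading form of $\xi$, then $Gf$ is the part of $\cG\xi$ of weight $\deg_w\xi+\mu$, which may be zero. By (\ref{mu}), the operators $G,D_1,\ldots,D_m$ are not all zero. The operator $G$ is real, the $D_k$ are derivations, and $\overline D_kf=\overline{D_k\overline f}$. The rule (\ref{prod}) becomes
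\begin{equation}\label{Gprod}
 G(fg)=(Gf)g+fGg+\sum_{k=1}^m(\overline D_kf)D_kg.
\end{equation}
Since $f$ and $g$ commute, the sum in (\ref{Gprod}) is symmetric in them. With $g=\overline f$, this gives
\begin{equation}\label{balance}
 \sum_{k=1}^m|D_k\overline f|^2=\sum_{k=1}^m|D_kf|^2\qquad\text{on }\mR^n.
\end{equation}

\begin{lem}\label{lem:nil}
Suppose the system has finite closure and $\mu>0$. Then every polynomial $f$ is annihilated by all sufficiently long products of the operators $G,D_1,\ldots,D_m$.
\end{lem}

\begin{proof}
We may assume that $f$ is the leading form of some $\xi\in\cW$. If a product of length $r$ does not annihilate $f$, then the corresponding product of $\cG,\delta_1,\ldots,\delta_m$ maps $\xi$ to an element of weighted degree at least $\deg_w\xi+r\mu/2$. By Theorem~\ref{th:crit}, all these elements lie in one finite-dimensional space. Hence $r$ is bounded.
\end{proof}

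\section{REDUCTION OF ONE-MODE SYSTEMS}\label{sec:red}

Let $n=2$ and $X=(q,p)^{\rT}$, with $[q,p]=i$. A \emph{canonical pair} is any pair obtained from $(q,p)$ by finitely many transformations
\begin{equation}\label{can}
 (q,p)\mapsto(p,-q),\qquad (q,p)\mapsto(q,p+f(q)),\quad f\in\mR[q].
\end{equation}
These are implemented by the Fourier transform and by multiplication by a polynomial phase, which are unitary operators preserving the Schwartz space. Every canonical pair generates $\cW$.

For a canonical pair, again denoted by $(q,p)$, we use the weights $w=(1,\tau)$ with real $\tau\ge1$, and write $\mu(\tau)$ for (\ref{mu}). The letters $q$, $p$ will also denote the commuting variables of the graded algebra.

We need Rentschler's theorem \cite{R} in the following form. \emph{Let $D\ne0$ be a derivation of $\mC[q,p]$ such that every polynomial is annihilated by some power of $D$. Then $\ker D=\mC[P]$, where $P$ is one of a pair of polynomials which generate $\mC[q,p]$.}

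\begin{lem}\label{lem:lead}
Suppose a one-mode system has finite closure and $\mu(\tau)>0$. Then
\begin{equation}\label{PQ}
 GP=D_kP=0,\qquad GQ,\ D_kQ\in\mC[P],\qquad k=1,\ldots,m,
\end{equation}
where either $(P,Q)=(q,p)$ or $(P,Q)=(p+\gamma q^{\tau},q)$. Here $\gamma$ is real, and $\gamma=0$ unless $\tau$ is an integer.
\end{lem}

\begin{proof}
Suppose first that the derivation $D$ in Rentschler's theorem is homogeneous, and normalize $P(0)=0$. The top homogeneous component of $P$ belongs to $\ker D=\mC[P]$ and has the same weighted degree as $P$. Hence $P$ is homogeneous. A pair of generators has a nonzero constant Jacobian, so $P$ has a nonzero linear part. After rescaling, $P$ is therefore $q$ or $p+\gamma q^{\tau}$, with $\gamma\in\mC$ and with $\gamma=0$ for noninteger $\tau$. Denote this normalized polynomial by $P_D$. It is irreducible. If $D\overline{P_D}=0$, then $\overline{P_D}$ is a multiple of $P_D$, so that $P_D$ is real.

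We now find a real $P$ satisfying the equalities in (\ref{PQ}). If all the $D_k$ vanish, then $G$ is a nonzero real derivation by (\ref{Gprod}). Rentschler's theorem applies to it by Lemma~\ref{lem:nil}, and we take $P:=P_G$.

Otherwise, use Lemma~\ref{lem:nil} to choose a longest (possibly empty) product of $G,D_1,\ldots,D_m$ which does not annihilate $q$. It maps $q$ to a nonzero homogeneous polynomial $f$ of positive degree such that $Gf=0$ and $D_kf=0$ for all $k$. For each nonzero $D_k$, the polynomial $f$ is a constant multiple of a power of $P_{D_k}$. By unique factorization, all these $P_{D_k}$ are the same polynomial $P$. Thus $D_kP=0$ for all $k$. By (\ref{balance}), $D_k\overline P=0$ for all $k$, so $P$ is real. Also, (\ref{Gprod}) gives $G(P^r)=rP^{r-1}GP$, so $Gf=0$ implies $GP=0$.

In both cases, take $Q$ as in the statement and use $P,Q$ as coordinates. Consider an operator $u\partial_Q+v\partial_Q^2$, where $v\in\mC[P]$ and $u$ has positive degree in $Q$. It does not lower the $Q$-degree of any polynomial which depends on $Q$, so none of its powers annihilates $Q$. Applying this observation and Lemma~\ref{lem:nil} to $D_k=(D_kQ)\partial_Q$, we obtain $D_kQ\in\mC[P]$. Next,
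$$
 G=(GQ)\partial_Q+\frac12\sum_{k=1}^m|D_kQ|^2\partial_Q^2,
$$
because both sides satisfy (\ref{Gprod}) and agree on $P$ and $Q$. The same observation now gives $GQ\in\mC[P]$.
\end{proof}

\begin{lem}\label{lem:red}
If a one-mode system has finite closure, then $\mu(\tau)\le0$ for some canonical pair and some $\tau\ge1$.
\end{lem}

\begin{proof}
Suppose, on the contrary, that $\mu(\tau)>0$ for every canonical pair and every $\tau\ge1$. For a fixed pair, $\mu$ is the maximum of finitely many affine functions of $\tau$ with integer coefficients. Indeed, a monomial $q^ap^b$ contributes $a-1+b\tau$ if it occurs in $\cG q$, and $a+(b-1)\tau$ if it occurs in $\cG p$. It contributes twice these values if it occurs in $\delta_kq$ or $\delta_kp$, respectively. Being positive, $\mu$ therefore attains its minimum on $[1,\infty)$.

The affine functions which attain the maximum at a given $\tau$ correspond to the monomials of $Gq$, $Gp$, $D_kq$ and $D_kp$. This has two consequences.
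\begin{itemize}
\item[(a)] If (\ref{PQ}) holds with $P=q$, then these monomials are powers of $q$ occurring in $Gp$ or $D_kp$. All the corresponding slopes are negative, so $\mu$ takes smaller values just to the right of $\tau$.
\item[(b)] If (\ref{PQ}) holds with $P=p$, then these monomials are positive powers of $p$ occurring in $Gq$ or $D_kq$. All the corresponding slopes are positive. Hence, if $\tau>1$, then $\mu$ takes smaller values just to the left of $\tau$.
\end{itemize}
By Lemma~\ref{lem:lead}, one of (a), (b) applies at every noninteger $\tau$. Therefore every minimizer of $\mu$ is an integer, and the minimum is a positive integer.

Choose a canonical pair for which this integer is smallest, let $\tau$ be a minimizer, and apply Lemma~\ref{lem:lead}. By (a), we must have $P=p+\gamma q^{\tau}$. The canonical pair $(q,p+\gamma q^{\tau})$ defines the same function $\deg_w$ as $(q,p)$, since neither this substitution nor its inverse raises the weighted degree. It therefore has the same $\mu(\tau)$, $G$ and $D_k$, and in the new variables $P=p$. If $\tau>1$, then (b) shows that the new pair has a smaller minimum. If $\tau=1$, we also make the transformation $(q,p)\mapsto(p,-q)$, which preserves $\deg_w$ and turns $P$ into $q$. Then (a) gives a smaller minimum. Either case contradicts the choice of the pair.
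\end{proof}

\section{NORMAL FORMS FOR ONE MODE}\label{sec:main}

For a given canonical pair, consider the spaces
\begin{equation}\label{qt}
 \fq:=\cW_2,\qquad
 \ft:=\{(\alpha q+\beta)p+f(q):\ \alpha,\beta\in\mC,\ f\in\mC[q]\},
\end{equation}
which we call \emph{quadratic} and \emph{triangular}. Both are closed under adjoints and commutators. Let $\widehat\xi$ denote the Weyl symbol of $\xi\in\cW$, a polynomial of $x=(q,p)^{\rT}\in\mR^2$; see \cite{F}. Decompose $\widehat L_k=\sum_{r\ge0}\ell_{kr}$ into homogeneous parts of ordinary degree $r$. We define a self-adjoint polynomial $H_L$ by
\begin{equation}\label{HL}
 \widehat H_L:=\sum_{k=1}^m\ \sum_{0\le r<s}\frac{s-r}{s+r}\,\Im\big(\overline{\ell_{kr}}\,\ell_{ks}\big).
\end{equation}

\begin{thm}\label{th:main}
A one-mode polynomial system has finite closure, that is, satisfies (C1) and (C2), if and only if there are a canonical pair and a space $\fs\in\{\fq,\ft\}$ such that
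\begin{gather}
\label{N1}
 L_1,\ldots,L_m\in\fs,\\
\label{N2}
 \sum_{k=1}^m[L_k,L_k^{\dagger}]=\kappa\quad\text{for some }\kappa\in\mR,\\
\label{N3}
 H-H_L\in\fs.
\end{gather}
Every such system has a quasilinear embedding. The conditions with $\fs=\fq$ hold if and only if the system is quasilinear in the chosen pair.
\end{thm}

\begin{proof}
Let $\cV_{\fq}$ be the space of affine vector fields $v=(v_1,v_2)^{\rT}$. Let $\cV_{\ft}$ be the space of those vector fields for which $v_1\in{\rm span}\{1,q\}$ and $v_2\in\mC p+\mC[q]$. Their entries contain no mixed monomials, so they can be read as operators or as symbols. Consider the inclusions
\begin{equation}\label{incl}
 \cG X,\ \delta_1X,\ \ldots,\ \delta_mX\in\cV_{\fs}.
\end{equation}
By (\ref{mu}), they hold with $\fs=\fq$ if and only if $\mu(1)\le0$, and this is quasilinearity. They hold with $\fs=\ft$ if and only if $\mu(\tau)\le0$ for some $\tau>1$. If $\mu(\tau)\le0$, then (\ref{raise}) shows that $\{\xi:\deg_w\xi\le\tau\}$ is a quasilinear embedding. By Theorem~\ref{th:embed} and Lemma~\ref{lem:red}, finite closure is therefore equivalent to (\ref{incl}) for some canonical pair and some $\fs$. It remains to show that (\ref{incl}) is equivalent to (\ref{N1})--(\ref{N3}).

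The symbol of $i[\xi,X]$ is $\Theta\nabla\widehat\xi=(\partial_p\widehat\xi,-\partial_q\widehat\xi)^{\rT}$. Hence
\begin{equation}\label{ham}
 \Theta\nabla\widehat\xi\in\cV_{\fs}\quad\Longleftrightarrow\quad\xi\in\fs.
\end{equation}
Since $\delta_kX$ has the symbol $i\Theta\nabla\widehat L_k$, the inclusions $\delta_kX\in\cV_{\fs}$ are equivalent to (\ref{N1}). We assume (\ref{N1}) from now on.

By (\ref{gen}), $\cG X=i[H,X]+\sum_k\Re(L_k^{\dagger}\delta_kX)$, where $\Re$ takes the self-adjoint part of each entry. If two operators have symbols $f$, $g$, then the symbol of their product is
\begin{equation}\label{Moyal}
 \sum_{a,b\ge0}\frac{(i/2)^{a+b}(-1)^b}{a!\,b!}\,(\partial_q^a\partial_p^bf)\,\partial_p^a\partial_q^bg
 =fg+\frac i2\{f,g\}+\cdots,
\end{equation}
where $\{f,g\}:=\partial_qf\,\partial_pg-\partial_pf\,\partial_qg$. Let $f=\overline{\widehat L_k}$, and let $g$ be an entry of $\Theta\nabla\widehat L_k$. Then all terms with $a+b\ge2$ vanish. For $\fs=\fq$, this holds because $g$ is affine. For $\fs=\ft$, such a derivative of $g$ can be nonzero only if $a=0$, and then $\partial_p^bf=0$. Therefore
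\begin{equation}\label{drift}
 \widehat{\cG X}=\Theta(\nabla\widehat H-\psi)-\frac12\sum_{k=1}^m\Re\big\{\overline{\widehat L_k},\Theta\nabla\widehat L_k\big\},
 \qquad
 \psi:=\sum_{k=1}^m\Im\big(\overline{\widehat L_k}\,\nabla\widehat L_k\big).
\end{equation}
The entrywise Poisson bracket with the symbol of an element of $\fs$ preserves $\cV_{\fs}$. Hence $\cG X\in\cV_{\fs}$ is equivalent to
\begin{equation}\label{cond}
 \Theta(\nabla\widehat H-\psi)\in\cV_{\fs}.
\end{equation}

For two elements of $\fs$, the terms of (\ref{Moyal}) with $a+b\ge3$ vanish, so the symbol of their commutator is $i\{f,g\}$. It follows that
$$
 {\rm div}(\Theta\psi)=\sum_{k=1}^m\Im\big\{\overline{\widehat L_k},\widehat L_k\big\}
$$
is the symbol of $\sum_k[L_k,L_k^{\dagger}]$. Every field in $\cV_{\fs}$ has constant divergence, and $\Theta\nabla\widehat H$ has zero divergence. Thus (\ref{cond}) implies (\ref{N2}).

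Now assume (\ref{N2}). The field $\Theta\psi-\kappa x/2$ has zero divergence, so it equals $\Theta\nabla\varphi$ for a real polynomial $\varphi$ with $\varphi(0)=0$. Since $x^{\rT}\Theta^{-1}x=0$, Euler's identity gives
$$
 x^{\rT}\nabla\varphi=x^{\rT}\psi
 =\sum_{k}\sum_{r,s}s\,\Im\big(\overline{\ell_{kr}}\,\ell_{ks}\big)
 =\sum_{k}\sum_{r<s}(s-r)\,\Im\big(\overline{\ell_{kr}}\,\ell_{ks}\big).
$$
Dividing each homogeneous term by its degree $r+s$, we obtain $\varphi=\widehat H_L$. Since $x\in\cV_{\fs}$, the condition (\ref{cond}) becomes $\Theta\nabla(\widehat H-\widehat H_L)\in\cV_{\fs}$. By (\ref{ham}), this is (\ref{N3}).
\end{proof}

For $\fs=\fq$, the only cubic term in (\ref{HL}) is $\frac13\sum_k\Im(\overline{\ell_{k1}}\ell_{k2})$. With $L=\sqrt{\Omega}\,h$, it is the leading form of the term $-X^{\rT}YJMX/12$ in the Hamiltonian of \cite[Theorem 2]{VP}. Thus (\ref{HL}) extends that Hamiltonian to coupling operators of any degree.

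Neither normal form contains the other. The system
$$
 L_1=q+iq^2,\qquad L_2=p+ip^2,\qquad H=(q^3+p^3)/3
$$
satisfies (\ref{N1})--(\ref{N3}) with $\fs=\fq$. It is not triangular in any canonical pair. Indeed, $\ft$ is a solvable Lie algebra, whereas the Lie algebra generated by the $L_k$ and $L_k^{\dagger}$ contains $q^2$ and $p^2$, and hence a copy of $\mathfrak{sl}_2$. On the other hand, for any integer $r\ge2$, the system
\begin{equation}\label{ex}
 L_1=p-irq^{r+1},\qquad L_2=\frac{qp+pq}{2}+i(r+1)q^r,\qquad H=-\frac{q^{r+1}p+pq^{r+1}}{2}
\end{equation}
satisfies (\ref{N1})--(\ref{N3}) with $\fs=\ft$, $\kappa=0$ and $H=H_L$. It is not quasilinear in any canonical pair, because $L_1-L_1^{\dagger}$ is the $(r+1)$th power of a nonscalar element and so always has degree at least three. Without the fields, the Hamiltonian in (\ref{ex}) gives $\dot q=-q^{r+1}$, whose moment chain is infinite. Dissipation can therefore close the moment equations for certain Hamiltonians of arbitrarily high degree.

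The reduction is specific to one mode, since derivations of the kind considered in Rentschler's theorem need not be triangularizable in three variables \cite{B}.

\section{OBSTRUCTIONS TO FINITE CLOSURE}\label{sec:nogo}

The condition (\ref{N2}) does not depend on the canonical pair, so it can be tested in the original variables. For example, it fails for the two-photon loss $L_1=(q+ip)^2$, with or without additional linear coupling operators. No polynomial Hamiltonian gives finite closure to such a mode. The next theorem restricts the Hamiltonian.

\begin{thm}\label{th:nogo}
\textup{(i)} Suppose a one-mode system has finite closure and $H$ is bounded from below or from above on the Schwartz space. Then, in some canonical pair, $H$ is at most quadratic or is a polynomial of $q$ alone.

\textup{(ii)} No polynomial coupling operators give finite closure to a one-mode system with the Kerr Hamiltonian $H=\omega N+\chi N^2$, where $N:=(q^2+p^2-1)/2$ and $\chi\ne0$. The same holds for $H=p^2+\phi(q)$, where $\phi$ has even degree at least four and a positive leading coefficient.

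\textup{(iii)} For any number of modes, finite closure fails if the coupling operators are at most quadratic, $\deg H\ge4$, and the leading form of $H$ for the ordinary degree has no real zero other than the origin.
\end{thm}

\begin{proof}
(i) Use the canonical pair of Theorem~\ref{th:main} and its coherent states. The polynomial $\bE_xH$ is bounded on one side. If $\fs=\fq$, then its degree is at most three, and hence at most two. If $\fs=\ft$, write $\widehat L_k=u_k(q)p+f_k(q)$. The second entry of $\psi$ in (\ref{drift}) is then $\sum_k\Im(\overline{f_k}u_k)$, which does not depend on $p$. By (\ref{cond}), neither does $\partial_p\widehat H$, so $\widehat H=g(q)p+\phi(q)$ for real polynomials $g$, $\phi$. The function $\bE_xH$ is affine in the mean momentum, with slope $\bE_xg(q)$. This slope must vanish identically, and so $g=0$.

(ii) Both Hamiltonians are bounded on one side. If some coupling gave finite closure, then (i) and Theorem~\ref{th:main} would give finite closure for the isolated system, with all $L_k=0$. For this isolated system, take $\tau=1$ in the Kerr case and $\tau=(\deg\phi)/2$ in the other case. Then $\mu>0$. Up to a nonzero factor, $G$ is the Hamiltonian vector field of $(q^2+p^2)^2$ or of $p^2+cq^{2\tau}$ with $c>0$, respectively. By Lemma~\ref{lem:nil}, its integral curves $\sum_jt^jG^jx/j!$ are polynomials in $t$. This is impossible, because the curves starting away from the origin are bounded and nonconstant.

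(iii) Take all weights equal to one. Let $r:=\deg H$, and let $f$ be the leading form of $H$. The drift $\cG X$ has degree at most $r-1$. By (\ref{gen}), its part of degree $r-1$ is $v=\Theta(\nabla f-\psi_0)$. Here $\psi_0=0$ if $r>4$, and $\psi_0=\sum_k\Im(\overline{\ell_{k2}}\nabla\ell_{k2})$ if $r=4$, where $\ell_{k2}$ is the quadratic part of $\widehat L_k$. Euler's identity gives $x^{\rT}\psi_0=0$ and $x^{\rT}\Theta^{-1}v=rf$. Thus $v$ has no real zero other than the origin, and $|v(x)|\ge c|x|^{r-1}$ for some $c>0$. It follows that $\mu=r-2>0$, all the $D_k$ vanish, and $G=v^{\rT}\nabla$. Under finite closure, Lemma~\ref{lem:nil} would give a nonconstant polynomial curve with $|\dot x|\ge c|x|^{r-1}$. A comparison of degrees in $t$ rules this out.
\end{proof}

Part (iii) applies to the Bose--Hubbard Hamiltonian with a nonzero on-site interaction. The cancellation by quadratic coupling, used for cubic Hamiltonians in \cite{VP,Z}, therefore has no counterpart for that model, even if closure through moments of higher order is allowed.

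\section{MOMENT STABILITY OF TRIANGULAR SYSTEMS}\label{sec:stab}

Quadratic stability of the first normal form is analysed in \cite{VP}. For the second, the eigenvalues of the moment equations can be found at all orders. Consider a system satisfying (\ref{N1})--(\ref{N3}) with $\fs=\ft$, and let $\alpha_k$ be the coefficient of $qp$ in $L_k$. By (\ref{incl}), there are real numbers $\lambda_1$, $\lambda_2$, computable from (\ref{drift}), such that
$$
 \cG q-\lambda_1q\in\mR,\qquad \cG p-\lambda_2p\in\mR[q].
$$

\begin{thm}\label{th:stab}
For a one-mode system in the triangular normal form, the eigenvalues of $\cG$ on $\cW/\mC1$ are
\begin{equation}\label{spec}
 a\lambda_1+b\lambda_2+\frac{\sigma}{2}\big((a-b)^2-a-b\big),
 \qquad \sigma:=\sum_{k=1}^m|\alpha_k|^2,
\end{equation}
where $a$, $b$ run over the nonnegative integers with $a+b\ge1$. They are all negative if and only if $\sigma=0$, $\lambda_1<0$ and $\lambda_2<0$.
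\end{thm}

\begin{proof}
Choose $\tau>1$ larger than the degrees of all the polynomials of $q$ occurring in $\cG p$ and $\delta_kp$. Then $\mu(\tau)\le0$, so the construction of Section~\ref{sec:lead} applies with $\mu$ replaced by zero. The induced operators satisfy $Gq=\lambda_1q$, $Gp=\lambda_2p$ and $D_k=i\alpha_k(q\partial_q-p\partial_p)$. By (\ref{Gprod}),
$$
 G=\lambda_1q\partial_q+\lambda_2p\partial_p
 +\frac{\sigma}{2}\big(q^2\partial_q^2-2qp\,\partial_q\partial_p+p^2\partial_p^2\big).
$$
This operator multiplies $q^ap^b$ by the number (\ref{spec}). Hence $\cG$ is triangular, with these diagonal entries, in the basis of monomials ordered by weight. If $\sigma>0$, then (\ref{spec}) is positive for $b=0$ and large $a$. If $\sigma=0$, it equals $a\lambda_1+b\lambda_2$, which gives the last assertion.
\end{proof}

When all the eigenvalues (\ref{spec}) are negative, $T_t\xi$ converges to a scalar for every $\xi\in\cW$. Every moment then has a limit which does not depend on the initial state. These limits are obtained from (\ref{mom}) one at a time, in the order of increasing weight.

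\begin{thebibliography}{99}

\bibitem{BZ}
T.~Barthel and Y.~Zhang, Solving quasi-free and quadratic Lindblad master equations for open fermionic and bosonic systems, arXiv:2112.08344.

\bibitem{B}
H.~Bass, A nontriangular action of ${\bf G}_a$ on ${\bf A}^3$, \emph{J. Pure Appl. Algebra}, vol.~33, 1984, pp.~1--5.

\bibitem{BM}
H.~Bass and G.~Meisters, Polynomial flows in the plane, \emph{Adv. Math.}, vol.~55, 1985, pp.~173--208.

\bibitem{CKT}
C.~Cuchiero, M.~Keller-Ressel and J.~Teichmann, Polynomial processes and their applications to mathematical finance, arXiv:0812.4740.

\bibitem{D}
J.~Dixmier, Sur les alg\`ebres de Weyl, \emph{Bull. Soc. Math. France}, vol.~96, 1968, pp.~209--242.

\bibitem{E}
J.~Emerson, Exact conditional momentum moments for nonlinear homodyne trajectories, arXiv:2607.26093.

\bibitem{Ess}
A.~van den Essen, Locally finite and locally nilpotent derivations with applications to polynomial flows and polynomial morphisms, \emph{Proc. Amer. Math. Soc.}, vol.~116, 1992, pp.~861--871.

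\bibitem{FAZX}
S.~Feng, J.~An, N.~Zhan and F.~Xu, Exact moment estimation of stochastic differential dynamics, arXiv:2603.02696.

\bibitem{F}
G.~B.~Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.

\bibitem{HGBZB}
T.~Heib, A.~S.~Goia, S.~Baghiyan, R.~Zeier and D.~E.~Bruschi, Finite-dimensional Lie algebras in bosonic quantum dynamics: the single-mode case, arXiv:2511.06940.

\bibitem{L}
G.~Lindblad, On the generators of quantum dynamical semigroups, \emph{Comm. Math. Phys.}, vol.~48, 1976, pp.~119--130.

\bibitem{OS}
K.~Osterwalder and R.~Schrader, Axioms for Euclidean Green's functions, \emph{Comm. Math. Phys.}, vol.~31, 1973, pp.~83--112.

\bibitem{P}
K.~R.~Parthasarathy, \emph{An Introduction to Quantum Stochastic Calculus}, Birkh\"auser, Basel, 1992.

\bibitem{R}
R.~Rentschler, Op\'erations du groupe additif sur le plan affine, \emph{C. R. Acad. Sci. Paris S\'er. A}, vol.~267, 1968, pp.~384--387.

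\bibitem{VP}
I.~G.~Vladimirov and I.~R.~Petersen, Characterization and moment stability analysis of quasilinear quantum stochastic systems with quadratic coupling to external fields, arXiv:1205.3269.

\bibitem{Z}
B.~\v{Z}unkovi\v{c}, Closed hierarchy of correlations in Markovian open quantum systems, arXiv:1310.2278.

\end{thebibliography}
\end{document}
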